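# The best worst-case overlap between inferred and true synaptic filters in strongly coupled Gaussian networks scales as the square root of the recorded fraction

Claude

*Autonomous unpublished manuscript*

Synaptic filters fitted to a subsampled neural network are distorted by the neurons that were not recorded. Liang and Brinkman found that in a homogeneous network near instability, the overlap between fitted and true filters falls as the fourth root of the recorded fraction. We determine how much overlap any method can guarantee, working in the same Gaussian mean-field theory. A target neuron, whose self-history filter vanishes at zero lag, is recorded together with a random fraction $p$ of the other neurons, and their covariances are known exactly. Network size, wiring, and filter shapes are arbitrary, subject to a bound $g$ on the coupling norm and a bound $F\ge2$ on the normalized single-neuron power spectra. For $p\le1/2$ we prove that the best worst-case overlap with the target's recorded input filters, pooled over recordings, is $\max\{\sqrt{p/F},\,1-g\}/(1+g)$ up to absolute constants. For $g\ge1$ this is a square-root law, attained by an explicit estimator built from partial covariances. For $g<1$ the limit as $p\to0$ is exactly $(1-g^2)/(1+g^2)$, attained by pairwise covariances. Maximum likelihood has no comparable guarantee at large $g$: for every $p<1$ there are excitatory-inhibitory networks in which its overlap is arbitrarily close to $-1$.

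## I. INTRODUCTION

A coupling filter inferred between two recorded neurons reflects both the synapse between them and the input they share from unrecorded neurons [1–3]. Liang and Brinkman [1] quantified this effect for generalized linear point process models. Using a mean-field approximation with Gaussian fluctuations [4], they reduced maximum likelihood estimation to a Wiener-Hopf equation and solved it for a homogeneous network. When a small fraction $p$ is recorded, the inferred filters closely follow the spike train covariances except very near the edge of stability. At that edge their overlap with the true filters is about $2p^{1/4}$. In this network the inferred filters always overlap the truth better than the covariances do.

These findings concern one estimator and, at strong coupling, one solvable network. They do not say whether the lost overlap can be recovered by a better use of the same covariances, or whether the exponent $1/4$ survives in other networks.

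Earlier work approaches the hidden neuron problem from two sides. Recovery results use weak coupling [2], structural conditions on the hidden units [5,6], or a recorded set that changes over time [7]. Negative results show that common input and direct excitation can produce identical covariances, an observation of Hawkes [8] recently extended by Jung and Lee [9], or that particular fitting procedures are biased [10,11]. Random selection of observed variables has also been used to study omitted variable bias in regression [12,13]. To our knowledge, none of this work gives a guarantee for arbitrary wiring at an arbitrarily small recorded fraction, or a matching limit on all estimators.

We give both, within the Gaussian theory and under bounds on the coupling and on single-neuron variability. Section II defines the model and states the results, and Sec. III discusses their scope. Proofs not given in the main text are in the Appendices.

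## II. RESULTS

### A. Model definition

Consider neurons $0,1,\dots,n$ with an exponential firing rate nonlinearity, synaptic filters $J_{ij}(t)$, and mean-field rates $r_i$. We normalize the spike trains and filters as $y_i=(\dot n_i-r_i)/\sqrt{r_i}$ and $W_{ij}=\sqrt{r_ir_j}\,J_{ij}$. The Gaussian theory of Refs. [1,4] is then

$$
y=W*y+\xi,\qquad S(\omega)=[I-W(\omega)]^{-1}[I-W(\omega)]^{-\dagger},\tag{1}
$$

where $\xi$ is unit white noise and $S$ is the spectrum of $y$. We write the covariance as $\mathbb E\,y_i(t)y_j(0)=\delta_{ij}\delta(t)+C_{ij}(t)$. All our results are exact statements about Eq. (1).

The filters are real, causal, integrable, and square integrable. The network is stable, meaning that $I-\int_0^\infty e^{-st}W(t)\,dt$ is invertible for $\operatorname{Re}s\ge0$. Any such $W$ arises from the mean-field equations with $r_i=1$, by a suitable choice of baseline drives.

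Neuron $0$ is the *target*. We want to infer its input filters $w=(W_{01},\dots,W_{0n})$, which we assume are not all zero. We also assume $W_{00}(0^+)=0$, as holds for the alpha-function filters of Ref. [1]. Let $\mathcal N(g,F)$ be the class of all such networks, of any size, with

$$
\|W(\omega)\|\le g,\qquad S_{jj}(\omega)\le F\qquad\text{for all }\omega\text{ and }j.\tag{2}
$$

The norm is the operator norm. A Poisson neuron has $S_{jj}=1$, and $S_{jj}(0)$ is the long-window Fano factor. We call $g<1$ weak coupling and $g\ge1$ strong coupling. At strong coupling the class contains networks arbitrarily close to instability. For example, the homogeneous network of Ref. [1], at any fixed distance from the edge, lies in $\mathcal N(1,2)$ once it is large enough.

We record the target and a set $O\subset\{1,\dots,n\}$ that contains each neuron independently with probability $p$. An *estimator* is any measurable rule that takes $O$ and the exact covariance functions among $O\cup\{0\}$, at all lags, and returns square-integrable filters $\tilde w=(\tilde w_j)_{j\in O}$. It may also use $n$, $p$, $g$, and $F$. Its overlap with the true recorded filters $w_O$ is

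$$
\rho=\frac{\mathbb E\langle\tilde w,w_O\rangle}{\sqrt{\mathbb E\|\tilde w\|^2\;\mathbb E\|w_O\|^2}},\qquad
\langle f,f'\rangle=\sum_j\int_0^\infty dt\,f_j(t)f'_j(t).\tag{3}
$$

The expectations are over $O$, so $\mathbb E\|w_O\|^2=p\|w\|^2$. We set $\rho=0$ if $\tilde w$ always vanishes. Equation (3) is the overlap of Ref. [1], Eq. (16), pooled over presynaptic neurons and recordings. It does not penalize an estimator for missing the filters of unrecorded neurons.

### B. The best achievable overlap

The most that can be guaranteed is

$$
\rho^*(p,g,F)=\sup_{\text{estimators}}\ \inf_{\mathcal N(g,F)}\rho .
$$

**Theorem 1.** *For $0<p<1$, $g>0$, and $F\ge2$,*

$$
\frac{\Lambda}{3}\le\rho^*(p,g,F)\le\frac{5\Lambda}{1-p},\qquad
\Lambda=\frac{\max\{\sqrt{p/F},\,1-g\}}{1+g}.\tag{4}
$$

For $p\le1/2$ this fixes the dependence on all three parameters up to absolute constants. The overlap that can be guaranteed stays positive as $p\to0$ exactly when $g<1$. For $g\ge1$ it is of order $p^{1/2}$, so no estimator can extend the $p^{1/4}$ law to the whole class. Both bounds in Eq. (2) are needed at strong coupling, since $\rho^*\to0$ as either $g$ or $F$ grows, however close the fixed fraction $p$ is to one.

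We prove the theorem from three propositions.

#### 1. *Sequential partial covariances attain the square-root law*

For $A\subset O$, let $f^A$ be the filters inferred for the target when only $A\cup\{0\}$ is used in the fit. They solve the maximum likelihood equation of Ref. [1], Eq. (14). In our normalization, this says that the *partial covariance*

$$
c^A_j(t)=C_{0j}(t)-f^A_j(t)-\sum_{k\in A\cup\{0\}}\int_0^\infty dt'\,f^A_k(t')\,C_{kj}(t-t'),\qquad t>0,\tag{5}
$$

vanishes for $j\in A\cup\{0\}$. For all other $j$ we set $f^A_j=0$. Write $\hat w^A=(f^A_j)_{j\ge1}$ for the inferred crosscouplings, so that the usual maximum likelihood estimate is $\hat w^O$. Define

$$
v(A)=C_{00}(0^+)-\sum_{k\in A\cup\{0\}}\int_0^\infty dt\,f^A_k(t)C_{0k}(t),\qquad
u(A)=\max\Big\{v(A),\frac{\|\hat w^A\|^2}{(1+g)^2}\Big\}.\tag{6}
$$

The quantity $v(A)$ is the variance of the target's synaptic input that the fit leaves unexplained.

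The *sequential estimator* puts the neurons of $O$ in some order and sets

$$
\tilde w_j=\frac{c_j^{A_j}}{u(A_j)},\qquad A_j=\{\text{neurons of }O\text{ that precede }j\}.\tag{7}
$$

It then averages over all orders. It uses only $g$ and the recorded covariances.

**Proposition 1.** *For every network in $\mathcal N(g,F)$ and every $0<p<1$, the sequential estimator satisfies*

$$
\rho\ge\frac1{1+g}\sqrt{\frac{p}{8F}} .
$$

The proof, in Appendix B, rests on two relations:

$$
\sum_{j\notin A\cup\{0\}}\langle w_j,c^A_j\rangle=v(A),\qquad
\|c^A_j\|^2\le F\,[\,v(A)-v(A\cup\{j\})\,].\tag{8}
$$

By the first, the partial covariance of a randomly chosen new neuron is aligned with its true filter on average. By the second, a neuron with a large partial covariance uses up a large share of the unexplained variance, so this cannot happen often.

The telescoping use of the second relation adapts the "pinning" argument of Montanari [14] and of Raghavendra and Tan [15]. Averaging sequential regressions over orders is a familiar way to measure variable importance [16]. Here these ideas are combined with the first relation to estimate the coefficients themselves.

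#### 2. *Pairwise covariances suffice in weakly coupled networks*

The *pairwise estimator* is $\tilde w_j=c_j^{\varnothing}$, the crosscovariance with the target after regressing out the target's own history.

**Proposition 2.** *If $g<1$, then for every network in $\mathcal N(g,F)$ and every $0<p<1$, the pairwise estimator has $\rho\ge(1-g^2)/(1+g^2)$. If $W_{00}=0$, the same holds for the raw crosscovariances $\tilde w_j(t)=C_{0j}(t)$.*

This is an application of the Kantorovich inequality [17]; see Appendix B.

#### 3. *Shared fluctuations hide the synapses from every estimator*

**Proposition 3.** *Let $0<\beta<\min\{1,g\}$, $0<\gamma<g$, and $0<p<\varphi<1$. Suppose that*

$$
1-\varphi+\frac{\varphi}{(1-\beta)^2}<F.\tag{9}
$$

*Then, with $\kappa=(1-\beta)^2/(1+\gamma)^2$,*

$$
\rho^*(p,g,F)\le B:=\frac{2\sqrt\kappa}{1+\kappa}\left[1+\frac{p}{4(1-\varphi)(\varphi-p)}\right]^{1/2}.\tag{10}
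$$

*The bound still holds if the class is restricted to $W_{00}=0$.*

The networks that prove this (Appendices C and D) generalize the homogeneous network. That network has one amplified collective mode. Ours have about $\varphi n$ of them, more than the number of recorded neurons, so the fluctuations in these modes cannot be regressed out. A small component of the target's weights along the amplified modes then masks the remaining weights. The filters are chosen so that the masking is the same at every time lag.

*Proof of Theorem 1.* The lower bound follows from Propositions 1 and 2, because $\sqrt8<3$ and $(1-g^2)/(1+g^2)\ge(1-g)/(1+g)$ for $g<1$.

For the upper bound take $\varphi=p(3-p)/2$. The bracket in Eq. (10) becomes

$$
1+\frac1{(1-p)^2(2-p)}\le\frac2{(1-p)^2}.
$$

Let $\gamma\uparrow g$, and let $1-\beta$ decrease to its infimum, $\max\{1-g,\sqrt{\varphi/(F-1+\varphi)}\}$. Since $\varphi\le3p/2$ and $F-1\ge F/2$, the limit of $\sqrt\kappa$ is at most $\sqrt3\,\Lambda$. Hence $\rho^*\le2\sqrt6\,\Lambda/(1-p)\le5\Lambda/(1-p)$. ∎

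At weak coupling the same bounds give the exact constant.

**Theorem 2.** *For fixed $0<g<1$ and $F>1$, as $p\to0$,*

$$
\rho^*(p,g,F)=\frac{1-g^2}{1+g^2}+O(p).
$$

*The pairwise estimator attains the leading term. On the subclass $W_{00}=0$ the same formula holds, and the raw crosscovariances attain the leading term.*

*Proof.* Fix $\varphi>0$ small enough that Eq. (9) holds with $\beta=g$. For $p<\varphi$, let $\beta,\gamma\uparrow g$ in Eq. (10). The prefactor tends to $(1-g^2)/(1+g^2)$ and the bracket is $1+O(p)$. Proposition 2 gives the matching lower bound. ∎

Reference [1] suggested that fitting filters gains little over covariances when coupling is weak and few neurons are recorded. Theorem 2 shows that, in worst-case overlap, the gain tends to zero for every estimator.

### C. Maximum likelihood filters can be anticorrelated with the true filters

At strong coupling, maximum likelihood cannot in general replace the sequential estimator.

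**Theorem 3.** *Let $0<p<1$ and $F>1$.*

*(a) If $\gamma>0$ satisfies $(1-p)\,[\,1+\gamma+(1+\gamma)^{-1}\,]>2$, then some network in $\mathcal N(\sqrt{2+\gamma^2},F)$ gives the maximum likelihood estimate $\hat w^O$ a negative overlap.*

*(b) For every $\eta>0$ and all sufficiently large $g$, some network in $\mathcal N(g,F)$ gives $\hat w^O$ an overlap below $-1+\eta$.*

*In these networks each neuron makes connections of only one sign, and the raw crosscovariances have positive overlap.*

For example, $\gamma=1$ gives a negative overlap with $g=\sqrt3$ whenever $p<1/5$.

The network (Appendix E) has a homogeneous excitatory population near instability, which drives an inhibitory population. Each inhibitory neuron has a self-history filter of weight $-\gamma$, and the target receives input from both populations.

The self-history filter shrinks an inhibitory neuron's signal and noise by the same factor $1+\gamma$. The fit therefore uses recorded inhibitory neurons as proxies for hidden excitatory ones, with positive coefficients enlarged by that factor. These coefficients can outweigh the true negative weights.

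## III. DISCUSSION AND FUTURE DIRECTIONS

The homogeneous network of Ref. [1] is a favorable case in two respects. Its exponent $1/4$ is better than any estimator can guarantee at strong coupling, and its ranking of inferred filters above covariances can be reversed. Even so, under Eq. (2) the covariances of a random subsample always retain an overlap of order $\sqrt p$ with the true filters, independent of network size and distance from instability. Equation (7) extracts it using the same Wiener-Hopf solver as the usual fit.

These results have three limits. First, they are worst-case statements, and special families of networks may allow much more. In particular, the networks of Proposition 3 use two synaptic timescales and slightly deformed alpha functions, so the upper bound need not hold if all filters share one exactly known shape. Second, we assume exact covariances and have not bounded the recording time that Eq. (7) requires. Third, covariances exhaust the data in the Gaussian theory, but real spike trains have higher-order statistics that may carry more information [9].

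Two quantitative questions remain open: the sharp constant in the square-root law, and the behavior of $\rho^*$ as $p\to1$, where the two sides of Eq. (4) separate.

## APPENDIX A: THE WIENER-HOPF OPERATOR

Let $H=L^2(\mathbb R_+;\mathbb R^{n+1})$. For $f\in H$ put $Y(f)=\sum_j\int_0^\infty dt\,f_j(t)y_j(-t)$, and define the bounded symmetric operator $T$ by $\langle f,Tf'\rangle=\mathbb E\,Y(f)Y(f')$. Explicitly,

$$
(Tf)_j(t)=f_j(t)+\sum_k\int_0^\infty dt'\,f_k(t')C_{kj}(t-t').
$$

Plancherel's theorem and Eqs. (1) and (2) give

$$
T\ge\lambda:=(1+g)^{-2},\qquad T_{jj}\le F,\qquad\text{and}\quad T\le(1-g)^{-2}\ \text{ if }g<1,\tag{A1}
$$

where $T_{jj}$ is the diagonal block of neuron $j$.

Let $w^\circ=(W_{00},w)$, and let $x=(W*y)_0$ be the target's synaptic input, so that $x(0)=Y(w^\circ)$. The noise $\xi_0$ is uncorrelated with past activity. The functions $c_j(t)=C_{0j}(t)$, $t>0$, therefore satisfy $c=Tw^\circ$.

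The input variance is also observable. By stability and the Paley-Wiener theorem, $y=\xi+\Delta*\xi$ for a causal integrable $\Delta$ satisfying $\Delta=W+W*\Delta$. This equation shows that $\Delta$ is square integrable as well. For $t>0$,

$$
C_{00}(t)=\mathbb E\,x(t)x(0)+W_{00}(t)+(W*\Delta)_{00}(t).
$$

The first term is continuous in $t$. As $t\downarrow0$, the second vanishes by assumption and the third by the Cauchy-Schwarz inequality. Thus $C_{00}(0^+)=\langle w^\circ,Tw^\circ\rangle$.

Equation (5) now reads $c^A=T(w^\circ-f^A)$. Its vanishing on $A\cup\{0\}$ is the normal equation for minimizing $\langle w^\circ-f,T(w^\circ-f)\rangle$ over $f$ supported on $A\cup\{0\}$. Since $T\ge\lambda$, the minimizer $f^A$ exists and is unique. The minimum is

$$
\langle w^\circ-f^A,T(w^\circ-f^A)\rangle=\langle w^\circ,Tw^\circ\rangle-\langle f^A,c\rangle=v(A).\tag{A2}
$$

The left side equals $\langle w^\circ,c^A\rangle$, which gives the first relation in Eq. (8).

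For the second, add $c^A_j/F$ to component $j$ of $f^A$. This is a candidate for the fit on $A\cup\{j\}$, so

$$
v(A\cup\{j\})\le v(A)-\frac2F\|c^A_j\|^2+\frac1{F^2}\langle c^A_j,T_{jj}c^A_j\rangle\le v(A)-\frac1F\|c^A_j\|^2.
$$

## APPENDIX B: GUARANTEES FOR THE TWO ESTIMATORS

### 1. Proof of Proposition 1

Put $m=\lambda\|w\|^2$ and $z(A)=1-\|w_A\|^2/\|w\|^2$. We first show that

$$
u(A)\ge m/4,\qquad v(A)\ge z(A)\,u(A).\tag{B1}
$$

Suppressing the argument $A$, Eqs. (A1) and (A2) give

$$
v\ge\lambda\|w-\hat w^A\|^2=\lambda\|w_A-\hat w^A\|^2+mz.
$$

Hence $\sqrt m\le\sqrt\lambda\,\|\hat w^A\|+\sqrt v\le2\sqrt u$, which is the first claim. The triangle and Cauchy-Schwarz inequalities give

$$
\sqrt{z\lambda}\,\|\hat w^A\|\le\sqrt{1-z}\,\sqrt{mz}+\sqrt z\,\sqrt{v-mz}\le\sqrt v .
$$

Together with $zv\le v$, this is the second claim.

*The norm.* Fix $O$ and an order. Let $v_0\ge v_1\ge\cdots\ge0$ be the unexplained variances as the neurons are added one at a time. By Eqs. (8) and (B1),

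$$
\|\tilde w\|^2\le F\sum_{k\ge1}\frac{v_{k-1}-v_k}{\max\{v_{k-1},m/4\}^2}
\le F\int_0^\infty\frac{dv}{\max\{v,m/4\}^2}=\frac{8F}m.\tag{B2}
$$

By convexity, the average over orders obeys the same bound.

*The inner product.* Give the neurons $1,\dots,n$ independent uniform labels in $[0,1]$, and let $A_s$ be the set with labels below $s$. Then $A_p$, ordered by label, is distributed as $O$ with a uniformly random order. Put $\psi(j,A)=\langle w_j,c_j^A\rangle/u(A)$. Conditioning on the label of $j$ gives

$$
\mathbb E\langle\tilde w,w_O\rangle=\int_0^pds\sum_{j=1}^n\mathbb E\,\psi(j,A_s\setminus\{j\}).
$$

The event $j\notin A_s$ has probability $1-s$ and is independent of $A_s\setminus\{j\}$. The sum therefore equals $(1-s)^{-1}\,\mathbb E\sum_{j\notin A_s\cup\{0\}}\psi(j,A_s)$. Using Eqs. (8) and (B1), and $\mathbb E\,z(A_s)=1-s$, we obtain

$$
\mathbb E\langle\tilde w,w_O\rangle=\int_0^p\frac{ds}{1-s}\,\mathbb E\frac{v(A_s)}{u(A_s)}\ge p.\tag{B3}
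$$

Substituting Eqs. (B2) and (B3) into Eq. (3) gives $\rho\ge\sqrt{p\lambda/(8F)}$. ∎

### 2. Proof of Proposition 2

Eliminating component $0$ gives $(c_j^\varnothing)_{j\ge1}=T'w$, where $T'$ is the Schur complement of $T_{00}$ in $T$. Its quadratic form is that of $T$ minimized over component $0$, so $\lambda\le T'\le\lambda':=(1-g)^{-2}$. From $(\lambda'-T')(T'-\lambda)\ge0$ we get

$$
(\lambda+\lambda')\langle w,T'w\rangle\ge\|T'w\|^2+\lambda\lambda'\|w\|^2\ge2\sqrt{\lambda\lambda'}\,\|T'w\|\,\|w\|.
$$

Since $c_j^\varnothing$ does not depend on $O$, the factors of $p$ cancel in Eq. (3), and

$$
\rho\ge\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'}=\frac{1-g^2}{1+g^2}.
$$

If $W_{00}=0$, the raw crosscovariances are $T''w$, where $T''$ is the block of $T$ on neurons $1,\dots,n$. This block obeys the same bounds as $T'$. ∎

## APPENDIX C: NETWORKS WITH MASKED SYNAPSES

Here we prove Proposition 3, using a lemma proved in Appendix D.

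### 1. Construction

Put $\mu=(1-\beta)^{-2}$ and $\nu=(1+\gamma)^{-2}$, so that $\kappa=\nu/\mu$. Let $\Pi$ be an orthogonal projection on $\mathbb R^n$, and let $a\in\mathbb R^n$ be a unit vector with $|\Pi a|^2=\kappa/(1+\kappa)$. Define

$$
K=\beta\Pi-\gamma(I-\Pi),\qquad b=(I-K)^{-2}a=\mu\Pi a+\nu(I-\Pi)a.
$$

Neurons $1,\dots,n$ form a pool coupled by the filters $Ke^{-t/\epsilon}/\epsilon$. The target makes no connections, including to itself. Its input filters are

$$
w(t)=\delta\,[\,h_\beta(t)\,\Pi a+h_{-\gamma}(t)\,(I-\Pi)a\,],
$$

where $\delta>0$ is a constant. In terms of the alpha function $h(t)=te^{-t}$, the two shapes are given by

$$
h_\alpha(\omega)=h(\omega)\,\frac{1+\epsilon^2\omega^2/(1-\alpha)^2}{(1+i\epsilon\omega)^2},\qquad h(\omega)=\frac1{(1+i\omega)^2}.\tag{C1}
$$

These are strictly proper real rational functions of $s=i\omega$ with poles in $\operatorname{Re}s<0$. The filters are therefore real, causal, bounded, and exponentially decaying. The network is stable because the eigenvalues of $K$ are less than one.

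The factor multiplying $h(\omega)$ in Eq. (C1) has modulus at most $\mu$ and tends pointwise to $1$ as $\epsilon\to0$. By dominated convergence,

$$
\|w-\delta\,a\,h\|\le\eta_\epsilon\,\delta\|h\|,\tag{C2}
$$

where $\eta_\epsilon\to0$ does not depend on $n$, $\Pi$, or $a$.

### 2. What the covariances reveal

Equation (1) gives the spectra exactly:

$$
\begin{aligned}
S_{\rm pool}(\omega)&=(1+\epsilon^2\omega^2)\,[(I-K)^2+\epsilon^2\omega^2]^{-1},\\
S_{0j}(\omega)&=\delta\,h(\omega)\,\frac{1-i\epsilon\omega}{1+i\epsilon\omega}\;b_j\qquad(j\ge1),\\
S_{00}(\omega)&=1+\delta^2|h(\omega)|^2\,\frac{a\cdot b+\epsilon^2\omega^2|b|^2}{1+\epsilon^2\omega^2}.
\end{aligned}
$$

The numbers $a\cdot b$ and $|b|^2$ depend only on $\beta$ and $\gamma$. All recorded covariances are therefore functions of $(\Pi,O,b_O)$.

We also have

$$
\|W(\omega)\|^2\le\max\{\beta,\gamma\}^2+\delta^2\mu^2,\qquad S_{00}\le1+\delta^2\mu^2,\qquad S_{jj}\le1+(\mu-1)\Pi_{jj}\quad(j\ge1).
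$$

Fix $\delta$ small enough that the first two bounds are below $g^2$ and $F$, respectively. By Eq. (9), there is a $\varphi'>\varphi$ such that the network lies in $\mathcal N(g,F)$ whenever $\max_j\Pi_{jj}\le\varphi'$.

### 3. Reduction to a problem without time

Given an estimator, define $e\in\mathbb R^O$ by $e_j=\langle\tilde w_j,h\rangle/(\|\tilde w\|\|h\|)$, with $e=0$ if $\tilde w=0$. Then $|e|\le1$, and $e$ is a function of $(\Pi,O,b_O)$. The Cauchy-Schwarz inequality over $O$, followed by Eq. (C2), gives

$$
\rho\le\left[\frac{\mathbb E_O\langle w_O,\tilde w/\|\tilde w\|\rangle^2}{p\|w\|^2}\right]^{1/2}
\le\frac{[\mathbb E_O(a_O\cdot e)^2/p]^{1/2}+\eta_\epsilon}{1-\eta_\epsilon}\tag{C3}
$$

for small $\epsilon$, where we read $\tilde w/\|\tilde w\|$ as $0$ when $\tilde w=0$.

**Lemma.** *For each large $n$ there is a random pair $(\Pi,a)$ as above, independent of $O$, with the following properties. The event $\max_j\Pi_{jj}\le\varphi'$ has probability tending to one, and*

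$$
\mathbb E\,(a_O\cdot e)^2\le pB^2+o(1)
$$

*uniformly over measurable functions $e(\Pi,O,b_O)$ with $|e|\le1$.*

By the lemma, for every estimator some realization lies in $\mathcal N(g,F)$ and satisfies $\mathbb E_O(a_O\cdot e)^2\le pB^2+o(1)$. Letting $n\to\infty$ and then $\epsilon\to0$ in Eq. (C3) proves Proposition 3. ∎

## APPENDIX D: PROOF OF THE LEMMA

### 1. The random network

Write $n=n_1+n_2$ with $n_2=\lfloor\sqrt n\rfloor$. Let $\Pi$ be a uniformly random projection of rank $d=\lfloor\varphi n_1\rfloor$ on the first $n_1$ coordinates, and zero on the rest. Given $\Pi$, draw $\Pi a$ and $(I-\Pi)a$ independently and uniformly from the spheres of the required radii in the range and kernel of $\Pi$.

For $j\le n_1$, the entry $\Pi_{jj}$ has the distribution $\mathrm{Beta}(d/2,(n_1-d)/2)$, whose fourth central moment is $O(n^{-2})$. A union bound gives the first claim.

Let $k$ be the number of recorded neurons among the first $n_1$. Call $O$ *typical* if $|k-pn_1|\le n^{2/3}$ and at least two of the last $n_2$ neurons are unrecorded. Since $|a_O\cdot e|\le1$, atypical sets contribute $o(1)$ to the expectation. From now on we fix a typical $O$. All estimates are uniform over such sets.

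### 2. Comparison with Gaussian weights

Fix $\Pi$. Let $\mathcal P$ be the law of the pair $\big((\Pi a)_O,\,((I-\Pi)a)_O\big)$. Let $\mathcal Q$ be its law when $a$ is replaced by a centered Gaussian vector with the same covariance. We claim that

$$
d\mathcal P/d\mathcal Q=O(n).\tag{D1}
$$

This is a simple version of the classical comparison between spherical and Gaussian marginals [18]. If a vector is uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$, its first $D-2$ coordinates are uniform on a ball of that radius. Their density relative to the standard Gaussian is at most

$$
\Gamma(D/2)\,e^{D/2}(D/2)^{1-D/2}=O(\sqrt D).
$$

The same bound then holds for any linear image of rank at most $D-2$.

On the range of $\Pi$, restriction to $O$ has rank at most $k\le d-2$ for large $n$. On the kernel of $\Pi$, it annihilates two unrecorded coordinate vectors. Multiplying the two density bounds gives Eq. (D1).

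Under $\mathcal Q$, write $a_O=X+Z$, where $X=\mathbb E_{\mathcal Q}[a_O\mid b_O]$ is linear in $b_O$. The residual $Z$ is Gaussian and independent of $b_O$, with covariance of norm $O(1/n)$. Hence $\mathbb E_{\mathcal Q}(Z\cdot e)^4=O(n^{-2})$.

Use the same linear maps to define $X$ and $Z$ under $\mathcal P$. By Eq. (D1),

$$
\mathbb E_{\mathcal P}(Z\cdot e)^2\le[\mathbb E_{\mathcal P}(Z\cdot e)^4]^{1/2}=O(n^{-1/2}).
$$

The two laws have the same second moments, so $\mathbb E_{\mathcal P}|X|^2=\mathbb E_{\mathcal Q}|X|^2\le1$. Therefore

$$
\mathbb E_{\mathcal P}(a_O\cdot e)^2\le\mathbb E_{\mathcal Q}|X|^2+o(1).\tag{D2}
$$

### 3. The Gaussian calculation

The covariances of $a_O$ and $b_O$, and their crosscovariance, are all diagonal in an eigenbasis of the block $\Pi_{OO}$. For an eigenvalue $\chi$, put $U=n\chi/d$ and $V=n(1-\chi)/(n-d)$. Along the corresponding eigenvector,

$$
\operatorname{Cov}(a,b)=\frac{\mu\kappa\,(U+V)}{n(1+\kappa)},\qquad
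\operatorname{Var}(b)=\frac{\mu^2\kappa\,(U+\kappa V)}{n(1+\kappa)}.
$$

This direction contributes $\operatorname{Cov}(a,b)^2/\operatorname{Var}(b)$ to $\mathbb E_{\mathcal Q}|X|^2$, which equals

$$
\frac{\kappa\,(U+V)^2}{n(1+\kappa)(U+\kappa V)}
=\frac{\kappa}{n(1+\kappa)^3}\left[4(\kappa U+V)+\frac{(1-\kappa)^2(U-V)^2}{U+\kappa V}\right].\tag{D3}
$$

Recorded neurons among the last $n_2$ have $\chi=0$ and contribute $O(n^{-1/2})$ in total.

The other $k$ eigenvalues are distributed as those of $(M_1+M_2)^{-1}M_1$. Here $M_1$ and $M_2$ are independent standard $k\times k$ Wishart matrices with $d$ and $n_1-d$ degrees of freedom. They satisfy $\mathbb EM_2=(n_1-d)I$ and, for $d>k+1$, $\mathbb EM_1^{-1}=I/(d-k-1)$ [19]. Let a bar denote the average over these eigenvalues and over $\Pi$. Then

$$
\overline\chi=\frac d{n_1}\to\varphi,\qquad
\overline{\chi^{-1}}=1+\frac{n_1-d}{d-k-1}\to\frac{1-p}{\varphi-p}.
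$$

It follows that $\overline U\to1$, $\overline V\to1$, and

$$
\overline{(U-V)^2/U}\to\frac{-\varphi+\varphi^2(1-p)/(\varphi-p)}{\varphi(1-\varphi)^2}=\frac{p}{(1-\varphi)(\varphi-p)}.
$$

The last term in the bracket of Eq. (D3) is at most $(1+\kappa)(U-V)^2/U$. Summing over the $k=(p+o(1))n$ eigenvalues, we find that the average of $\mathbb E_{\mathcal Q}|X|^2$ over $\Pi$ is at most

$$
\frac{p\,\kappa}{(1+\kappa)^2}\left[4+\frac{p}{(1-\varphi)(\varphi-p)}\right]+o(1)=pB^2+o(1).
$$

With Eq. (D2), this proves the lemma. ∎

## APPENDIX E: EXAMPLE CASE: SIGN REVERSAL IN AN EXCITATORY-INHIBITORY NETWORK

Here we prove Theorem 3.

### 1. Construction

Take $\ell$ excitatory and $\ell$ inhibitory neurons. Let $P$ be the $\ell\times\ell$ matrix with all entries $1/\ell$. Couple these neurons by the filters $Ke^{-t/\epsilon}/\epsilon$, where now

$$
K=\begin{pmatrix}\beta P&0\\ P&-\gamma I\end{pmatrix},\qquad0<\beta<1.
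$$

The target makes no connections and receives $w=\delta\,a\,h$, with $h(t)=te^{-t}$. The entries of $a$ are $a_E/\sqrt\ell>0$ on excitatory neurons and $a_I/\sqrt\ell<0$ on inhibitory neurons.

The eigenvalues of $K$ lie in $\{\beta,0,-\gamma\}$, so the network is stable. Both $K$ and $K^T$ preserve the plane spanned by the two population averages. On this plane $K$ has norm at most $\sqrt{\beta^2+1+\gamma^2}$. On the orthogonal complement it acts as $0$ on excitatory coordinates and as $-\gamma$ on inhibitory ones.

It follows that $\|K\|<\sqrt{2+\gamma^2}$. It also follows that, for fixed $\beta$ and $\gamma$, $S_{jj}\le1+O(1/\ell)$ for $j\ge1$, uniformly in $\omega$ and $\epsilon$. For large $\ell$ and small $\delta$, the network therefore lies in $\mathcal N(\sqrt{2+\gamma^2},F)$. Because $W_{00}=0$, the numerator of the raw covariance overlap is $p\langle w^\circ,Tw^\circ\rangle>0$.

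### 2. The limit of fast recurrent synapses

Fix $\beta$ and $\ell$, and let $\epsilon,\delta\to0$. The spectrum stays uniformly bounded and converges pointwise to $\operatorname{diag}(1,\Sigma)$. With $G=1+\gamma$ and $\mu=(1-\beta)^{-2}$,

$$
\Sigma=(I-K)^{-1}(I-K)^{-T}=\begin{pmatrix}I+(\mu-1)P&\mu P/G\\ \mu P/G&(I+\mu P)/G^2\end{pmatrix}.
$$

By dominated convergence, $T$ converges strongly to multiplication by $\operatorname{diag}(1,\Sigma)$. Since $T\ge\lambda$, the inverses of its principal blocks converge strongly as well. For each of the finitely many sets $O$, we conclude that $\hat w^O/\delta\to\hat a\,h$, where

$$
\Sigma_{OO}\,\hat a=(\Sigma a)_O.\tag{E1}
$$

The norm $|\hat a|\le\|\Sigma\|\,|a|/\lambda$ is bounded independently of $\ell$ and $O$.

### 3. Solution

Let $p_E,p_I\in(0,1)$ be the recorded fractions of the two populations. By symmetry, $\hat a$ has entries $\hat a_E/\sqrt\ell$ and $\hat a_I/\sqrt\ell$. Equation (E1) becomes

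$$
(1-p_E)\,\hat a_E=\frac{\hat a_I-a_I}{G}=\zeta,\qquad
\zeta=\mu\Big[a_E+\frac{a_I}G-p_E\hat a_E-\frac{p_I\hat a_I}G\Big],
$$

so that

$$
\zeta=\frac{a_E+(1-p_I)\,a_I/G}{\mu^{-1}+p_E/(1-p_E)+p_I}.
$$

As $\ell\to\infty$, both fractions tend to $p$ in probability. By bounded convergence, the overlap tends to the cosine of the angle between $(a_E,a_I)$ and the limiting $(\hat a_E,\hat a_I)$. Now let $\beta\uparrow1$. With $q=1-p$, the inferred weights tend to

$$
\begin{pmatrix}\hat a_E\\ \hat a_I\end{pmatrix}=\frac1{1-q^2}\begin{pmatrix}1&q/G\\ qG&1\end{pmatrix}\begin{pmatrix}a_E\\ a_I\end{pmatrix}.\tag{E2}
$$

For part (a), take $(a_E,a_I)=(1,-1)$. Its inner product with Eq. (E2) is $[2-q(G+G^{-1})]/(1-q^2)$, which is negative by hypothesis.

For part (b), take $(a_E,a_I)=(G^{-1/2},-1)$ and let $G\to\infty$. The true direction tends to $(0,-1)$. The inferred direction is that of $(G^{-1/2}-q/G,\ q\sqrt G-1)$, which tends to $(0,1)$. The cosine therefore tends to $-1$.

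In both cases the required strict inequality holds in a finite network, obtained by fixing $\gamma$, then choosing $\beta$ close to $1$, then $\ell$ large, and finally $\epsilon$ and $\delta$ small. The classes $\mathcal N(g,F)$ increase with $g$, which completes part (b). ∎

---

[1] T. Liang and B. A. W. Brinkman, Phys. Rev. E **109**, 044404 (2024).

[2] D. Q. Nykamp, Math. Biosci. **205**, 204 (2007).

[3] B. A. W. Brinkman, F. Rieke, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **14**, e1006490 (2018).

[4] G. K. Ocker, K. Josić, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **13**, e1005583 (2017).

[5] X. Wang and A. Shojaie, Entropy **23**, 1622 (2021).

[6] S. Jin and B. Huang, in *International Conference on Learning Representations* (2026), arXiv:2508.11727.

[7] D. Soudry, S. Keshri, P. Stinson, M.-H. Oh, G. Iyengar, and L. Paninski, PLoS Comput. Biol. **11**, e1004464 (2015).

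[8] A. G. Hawkes, Biometrika **58**, 83 (1971).

[9] J. Jung and K. Lee, arXiv:2610.19428.

[10] A. Das and I. R. Fiete, Nat. Neurosci. **23**, 1286 (2020).

[11] W. Qian, J. A. Zavatone-Veth, B. S. Ruben, and C. Pehlevan, Adv. Neural Inf. Process. Syst. **37** (2024).

[12] J. G. Altonji, T. E. Elder, and C. R. Taber, J. Polit. Econ. **113**, 151 (2005).

[13] P. Diegert, M. A. Masten, and A. Poirier, arXiv:2504.21106.

[14] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[15] P. Raghavendra and N. Tan, in *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms* (SIAM, 2012), p. 373.

[16] W. Kruskal, Am. Stat. **41**, 6 (1987).

[17] W. Greub and W. Rheinboldt, Proc. Am. Math. Soc. **10**, 407 (1959).

[18] P. Diaconis and D. Freedman, Ann. Inst. Henri Poincaré Probab. Stat. **23**, 397 (1987).

[19] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, New York, 1982), Chap. 3.
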